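\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
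\newcommand{\cN}{\mathcal{N}}

\title{Coskewness below the root of a twoblock clustering tree:
a sharp ceiling and an exact correction for the effect of earlier cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A twoblock clustering tree splits its nodes along directions of large
coskewness, because third moments reveal mixtures of regimes. Every node
below the root is truncated, however, and truncation creates third moments
of its own. This paper determines how large these can be, where they steer
the tree, and how to remove them. In a convex node that holds a fraction
$\alpha$ of one Gaussian linear regime, the standardized coskewness is at
most the first canonical correlation times the skewness of a Gaussian tail
of mass $\alpha$. The bound holds in every dimension, and only half-spaces
attain it. It yields an exact threshold: after an uninformative median cut,
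two arbitrarily well separated regimes can be overlooked once the minority
share exceeds about $0.277$. The default, unstandardized tree can moreover
need a depth proportional to the number of predictors where one cut would
suffice. Finally, a closed-form boundary term cancels the effect of all
earlier cuts. For Gaussian regimes with common covariance and affinely
independent intercepts, the corrected coskewness identifies Fisher's
discriminant subspace in every node, unless the node weights just two
regimes equally. Such a balanced pair is identified after one generic cut.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 62H30, 62H25, 60E15
\end{abstract}

\section{Introduction}\label{sec:intro}

Data from a process with several operating modes are often described well
by a small tree with a linear model in each leaf. Such a tree is only as
interpretable as its cuts: a practitioner who reads a leaf as a regime
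assumes that the cuts were prompted by structure in the process.

The twoblock clustering tree of \citet{Serneels2026} is designed with this
reading in mind. It combines the recursion of \citet{Eriksson2009} with the
two-block reduction of \citet{Cook2023}, and cuts along the predictor score
$t$ that has the largest coskewness $\E[t^2u]$ with a response score $u$.
One Gaussian regime has no coskewness. For an unbalanced mixture of two with
a common covariance, the standardized criterion peaks at Fisher's
discriminant direction. One-block results of the same kind are due to
\citet{Loperfido2013} and \citet{Radojicic2026}.

All of these results describe the root. They require third moments to
vanish within regimes, and the first cut destroys that property: half of a
Gaussian has skewness $0.995$. Fourteen of the fifteen splits in a full tree
of depth four are thus chosen from data that the tree itself has skewed.
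The question taken up here is \emph{how much of a node's coskewness can be
due to the cuts above it, and whether that part can be removed}.

Moments of Gaussians truncated to a given box can be computed recursively
\citep{Arismendi2013,Kan2017}, and \citet{Liu2026} use the third moments
created by one half-space, or two orthogonal ones, to learn the truncation.
A tree needs a statement that covers all polyhedra at once. The best one
available appears to be that of \citet[Lemma~2]{Bubeck2015}: a log-concave
variable has skewness at most $2$.

This paper makes three contributions. The first replaces the constant $2$
by the exact value for every node size: \emph{among convex sets of given
Gaussian measure, half-spaces are the most skewed}. The second locates the
directions a tree can take below the root, which gives a lower bound on its
depth and a sharp threshold for the masking of regimes. The third is a
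corrected coskewness whose population value lies in Fisher's subspace for
every node and any number of regimes, and spans it under an explicit
condition.

Section~\ref{sec:tree} fixes notation, Sections~\ref{sec:ceiling}
to~\ref{sec:correct} treat the three contributions in turn, and
Section~\ref{sec:discussion} discusses their limits. All proofs are in
Appendix~\ref{app:proofs}.

\section{The twoblock tree at the population level}\label{sec:tree}

Let $\bx\in\R^p$ be the predictors and $\by\in\R^q$ the responses. A node
at depth $d$ is a polyhedron
\[
C=\{\bx:\ \bw_j^\top\bx>\tau_j,\ j=1,\dots,d\},\qquad \|\bw_j\|=1,
\]
of mass $\alpha=P(\bx\in C)>0$. Write $\cW=\spn\{\bw_1,\dots,\bw_d\}$, and
let a subscript $C$ denote conditioning on $\bx\in C$. With
$t=\bw^\top(\bx-\E_C\bx)$ and $u=\bv^\top(\by-\E_C\by)$, the next split
direction is the $\bw$ that solves
\begin{equation}\label{eq:crit}
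\max\ (1-\gamma)\,\E_C[tu]+\gamma\,\E_C[t^2u]
\quad\text{subject to}\quad \bw^\top\bQ_x\bw=\bv^\top\bQ_y\bv=1,
\end{equation}
where $\gamma\in[0,1]$. In the \emph{standardized} variant, $\bQ_x$ and
$\bQ_y$ are the covariance matrices of the blocks in the node, assumed
finite and nonsingular. In the default \emph{raw} variant they are the
diagonals of these matrices, which amounts to autoscaling each node. A node
in which the criterion vanishes identically is a leaf. The results below
hold for any rule that selects the thresholds $\tau_j$.

Denote the standardized maximum by $\kappa(C)$ when $\gamma=1$ and by
$\rho(C)$ when $\gamma=0$. The latter is the first canonical correlation in
the node.

Where regimes are needed, they follow the model
\begin{equation}\label{eq:model}
P(L=k)=\pi_k>0,\qquad \bx\mid L=k\sim N(\bmu_k,\bS),\qquad
\by=\bnu_L+\bB^\top\bx+\bep,
\end{equation}
for $k=1,\dots,K$. Here $\bS$ is nonsingular, and $\bep$ is centred
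nonsingular Gaussian noise independent of $(L,\bx)$. Fisher's discriminant
subspace is $\cF=\bS^{-1}\spn\{\bmu_k-\bmu_1\}$. For $K=2$, write
$\pi=\pi_1$ and $\bde=\bmu_2-\bmu_1$. Corollary~1 of \citet{Serneels2026}
then states that the maximum at the root is attained at
$\bw\propto\bS^{-1}\bde$ and equals
\begin{equation}\label{eq:root}
\kappa_0=\lambda(\pi)\,\eta_x^2\,\eta_y,\qquad
\lambda(\pi)=\frac{|2\pi-1|}{\sqrt{\pi(1-\pi)}},
\end{equation}
where $\eta_x$ and $\eta_y$ are the multiple correlations of $L$ with the two
blocks. They tend to one as the regimes move apart in both blocks.

\section{How much coskewness cuts can create}\label{sec:ceiling}

\subsection{The most skewed convex set}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. Let $Z_\alpha$ be a standard normal variable conditioned to exceed
$\tau=\Phi^{-1}(1-\alpha)$. Its mean is $m=\varphi(\tau)/\alpha$, and its
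skewness (standardized third central moment) is
\[
s(\alpha)=\frac{m\,\{(m-\tau)(2m-\tau)-1\}}{\{1-m(m-\tau)\}^{3/2}}.
\]

\begin{lemma}[half-spaces are the most skewed]\label{lem:iso}
Let $\bx$ be a nonsingular Gaussian vector, let $C$ be a convex set of mass
$\alpha\in(0,1)$, and let $\bw\ne\bm0$. Given $\bx\in C$, the skewness of
$\bw^\top\bx$ is at most $s(\alpha)$. Equality holds if and only if the
interior of $C$ is a half-space $\{\bw^\top\bx>c\}$. The function $s$
decreases strictly from $s(0+)=2$ to $s(1-)=0$.
\end{lemma}

The proof uses the inequality of \citet{Ehrhard1983} to show that
$Z_\alpha$ is a convex increasing transform of the score, and then the
ordering of skewness under such transforms due to \citet{vanZwet1964}.
Ehrhard's inequality has been used in a related way to show that convex
functions of an untruncated Gaussian vector are skewed to the right; see
\citet[Section~2.1.1]{Valettas2017} and the work of Kwapie\'n cited there.

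\subsection{Population behaviour within one regime}

\begin{proposition}[sharp ceiling]\label{prop:ceiling}
Let $\bx$ and $C$ be as in Lemma~\ref{lem:iso}, and let $\E[\by\mid\bx]$ be
affine on $C$. Then
\begin{equation}\label{eq:ceiling}
\kappa(C)\ \le\ s(\alpha)\,\rho(C).
\end{equation}
If $C$ is a half-space, then $\kappa(C)=s(\alpha)R$, where $R$ is the
multiple correlation, in the node, of the cut score with $\by$. When
$\rho(C)>0$, equality holds in \eqref{eq:ceiling} if and only if $C$ is a
half-space, up to its boundary, and $R=\rho(C)$.
\end{proposition}

The bound does not involve the dimensions, the number of cuts or the law of
the noise. No sequence of cuts, however oblique, produces a larger ratio
$\kappa/\rho$ than a single cut that retains the same mass can.
Table~\ref{tab:s} gives the values for a tree with median cuts.

\begin{table}[htb]
\centering
\caption{The ceiling $s(\alpha)$ and the critical minority share
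$\pi^\ast(\alpha)$ of \eqref{eq:pistar}. The last column is what
log-concavity alone would give at every $\alpha$.}
\label{tab:s}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $1/2$ & $1/4$ & $1/8$ & $1/16$ & $\to0$\\
\midrule
$s(\alpha)$ & $0.995$ & $1.223$ & $1.355$ & $1.445$ & $2$\\
$\pi^\ast(\alpha)$ & $0.277$ & $0.239$ & $0.219$ & $0.207$ & $0.146$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[a certificate]\label{rem:cert}
All three quantities in \eqref{eq:ceiling} can be estimated from the node's
rows and the total sample size. Suppose that the predictors are Gaussian and
the regression function is piecewise linear. A node with
$\kappa(C)>s(\alpha)\rho(C)$ must then meet more than one piece, and no
smaller function of $\alpha$ supports this conclusion.
\end{remark}

\section{Where the cuts steer the tree}\label{sec:steer}

\subsection{Confinement of the split directions}

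\begin{proposition}[confinement]\label{prop:conf}
Under \eqref{eq:model}, let $\cV=\cF+\cW$ if $\gamma=1$, and let
$\cV=\cF+\cW+\operatorname{col}(\bB)$ if $\gamma<1$. In a node that is not a
leaf, every solution of \eqref{eq:crit} satisfies
\[
\bw\in\cV\quad\text{(standardized)},\qquad\qquad
\bw\in\bQ_x^{-1}\bS\,\cV\quad\text{(raw)}.
\]
\end{proposition}

Take $\gamma=1$. By induction, the standardized tree then cuts inside $\cF$
at every depth, whatever the number of regimes. For $K=1$, all cuts below
an arbitrary first one are parallel to it. The raw tree behaves
differently, since each level gains only one multiplication by $\bS$, up to
diagonal scaling. It is therefore as limited as a Krylov method for
computing $\bS^{-1}\bde$. The next example adapts the tridiagonal
construction used for lower bounds in optimization
\citep[Section~2.1.2]{Nesterov2004}.

\begin{corollary}[depth of the raw tree]\label{cor:depth}
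Let $K=2$ and $\bB=\bm0$. Given $L$, let $\xi_1,\dots,\xi_p$ be independent
Gaussian variables with variance one and mean $(L-1)\Delta/\sqrt p$, where
$\Delta>0$. Put $x_1=\xi_1$ and $x_j=\xi_j-\xi_{j-1}$ for $j\ge2$. For every
raw tree of depth $d\le p$, with any $\gamma$ and any thresholds, the
distributions of the two regimes over the leaves are within total variation
distance $0.4\,\Delta\sqrt{d/p}$. One cut along Fisher's direction achieves
distance $2\Phi(\Delta/2)-1$.
\end{corollary}

The example describes two regimes that differ by a baseline offset and are
observed through first differences. With $p=1000$ and $\Delta=6$, a raw tree
of depth four achieves a distance below $0.16$, against $0.997$ for one cut.
The standardized criterion finds the direction of that cut whenever
$\pi\ne\frac12$ and $\bnu_1\ne\bnu_2$.

\subsection{Masking of genuine regimes}

Call a cut \emph{uninformative} if $\bw_j^\top\bde=0$. Such a cut arises,
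for instance, when the covariance term of \eqref{eq:crit} follows a slope
unrelated to the regimes. It alters neither their proportions nor their
separation in $\bx$, so one might expect the next coskewness split to find
them.

\begin{proposition}[masking threshold]\label{prop:mask}
Assume \eqref{eq:model} with $K=2$ and $\bde\ne\bm0$. Let $C$ have mass
$\alpha$ and be formed by $d\ge1$ uninformative cuts. Consider the
standardized criterion with $\gamma=1$.
\begin{enumerate}
\item[(a)] If $\kappa_0>s(\alpha)$, the split direction in $C$ is
proportional to $\bS^{-1}\bde$.
\item[(b)] If $d=1$ and $\lambda(\pi)<s(\alpha)R$, with $R$ as in
Proposition~\ref{prop:ceiling}, the split direction is proportional to
$\bw_1$, and so is uninformative again.
\end{enumerate}
\end{proposition}

For well separated regimes $\kappa_0$ approaches $\lambda(\pi)$. On the
other hand, $R$ is close to one as soon as one response measures
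$\bw_1^\top\bx$ accurately, whatever the separation. The two cases therefore
meet at $\lambda(\pi)=s(\alpha)$, that is, at the minority share
\begin{equation}\label{eq:pistar}
\pi^\ast(\alpha)=\frac12\left(1-\frac{s(\alpha)}{\sqrt{4+s(\alpha)^2}}\right).
\end{equation}
Below this share, sufficiently separated regimes are found in every such
node. Above it, no amount of separation guarantees that they are found. The
root fails only at $\pi=\frac12$, whereas one median cut later the criterion
can fail throughout $0.28\le\pi\le0.72$.

\section{A boundary-corrected coskewness}\label{sec:correct}

\subsection{Definition}

Weight the rows by their distance to the boundary of the node,
\[
h(\bx)=\min\bigl\{1,\ (\bw_1^\top\bx-\tau_1)_+,\dots,(\bw_d^\top\bx-\tau_d)_+\bigr\},
\qquad \E_h[\,\cdot\,]=\E[h\,\cdot\,]/\E[h].
\]
The gradient $\nabla h$ equals $\bw_j$ at points of $C$ whose nearest cut is
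the $j$th and lies within distance one. It is zero almost everywhere else.
Let $u$ now be any linear score of $\bm z=(\bx,\by)$, centred under $\E_h$.
The weighted least squares regression of $u^2$ on $\bx$, with intercept, has
slope and residual
\[
\bb=\Cov_h(\bx)^{-1}\,\E_h[(\bx-\E_h\bx)\,u^2],\qquad
e=u^2-\E_h[u^2]-\bb^\top(\bx-\E_h\bx).
\]
The vector $\bb$, when nonzero, is the direction that maximizes the
standardized coskewness $\E_h[tu^2]$, the response-side criterion of
\citet{Serneels2026}. The \emph{corrected} direction is
\begin{equation}\label{eq:theta}
\bth(u)=\bb-\frac{\E[e\,\nabla h]}{\E[h]}.
\end{equation}
It uses only the rows in the node and requires no iteration. At the root,
$h=1$ and the second term is absent. Since $\bth$ is quadratic in the
coefficients of $u$, all its values lie in the column space of the matrix
$\bm\Theta(C)$ whose columns are $\bth$ at the centred scores $z_i+z_j$,
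$i\le j$.

Two known ideas underlie \eqref{eq:theta}. \citet{Blanchard2006} use
Gaussian integration by parts to produce vectors in the non-Gaussian
subspace of untruncated data. Weights that vanish on the boundary are used
to fit parametric models under truncation \citep{Liu2022,Fischer2025}. What
is added here is that weighted moments of order at most three recover the
whole of $\cF$ from a single node.

\subsection{Population behaviour under a mixture of regimes}

Let $\omega_k=\E_h[1\{L=k\}]$ be the weighted regime shares. Consider the
condition
\begin{equation}\label{eq:indep}
\sum_k\beta_k=0,\quad \sum_k\beta_k\bnu_k=\bm0,\quad
\sum_k\beta_k\bmu_k\in\bS\cW
\qquad\Longrightarrow\qquad \beta_1=\dots=\beta_K=0 .
\end{equation}
It holds in \emph{every} node if the intercepts $\bnu_k$ are affinely
independent. For $K=2$, this only asks that the two linear laws differ.

\begin{proposition}[identification in a node]\label{prop:ident}
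Assume \eqref{eq:model} and let $C$ be any node.
\begin{enumerate}
\item[(a)] For every $u$, $\bth(u)=\bS^{-1}\E_h[e\,\bmu_L]\in\cF$. In
particular, $\bm\Theta(C)=\bm0$ if $K=1$.
\item[(b)] Suppose \eqref{eq:indep} holds, and that either $K\ge3$, or $K=2$
and $\omega_1\ne\frac12$. Then the column space of $\bm\Theta(C)$ is exactly
$\cF$.
\end{enumerate}
\end{proposition}

Uninformative cuts leave $\omega_1=\pi$, so for $\pi\ne\frac12$ the
correction removes the masking of Proposition~\ref{prop:mask}; condition
\eqref{eq:indep} holds there because $\bde\notin\bS\cW$. Every other first
cut changes the shares, which resolves the balanced case.

\begin{corollary}[balanced mixtures]\label{cor:bal}
Assume \eqref{eq:model} with $K=2$ and $\bnu_1\ne\bnu_2$. Cut the root at
any threshold along any $\bw$ with $\bw^\top\bde\ne0$. For every
$\pi\in(0,1)$, the column space of $\bm\Theta$ is
$\spn\{\bS^{-1}\bde\}$ in at least one child. For $\pi=\frac12$ this holds
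in both.
\end{corollary}

A balanced pair has no third moments at the root, and for that case
\citet{Serneels2026} proposes an extension to cokurtosis. Within a tree,
identification does not require one. The mechanism is akin to the
reweighting by which \citet{Brubaker2008} expose isotropic mixtures.

\subsection{Nodes chosen from the data}

\begin{proposition}[uniform consistency]\label{prop:sample}
Let the $n$ rows be independent copies of a vector $\bm z$ with a density
and finite sixth moments. Fix $p$, $q$, $d$ and $\alpha_0>0$. The plug-in
estimates of $\alpha$, $\rho(C)$, $\kappa(C)$ and $\bm\Theta(C)$ have errors
$O_P(n^{-1/2})$, uniformly over nodes with at most $d$ cuts and mass at
least $\alpha_0$.
\end{proposition}

The cuts may therefore be computed from the same rows. With probability
tending to one, the rule $\hat\kappa>s(\hat\alpha)\hat\rho+n^{-1/4}$ flags
none of these nodes with $\alpha\le1-\alpha_0$ to which
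Proposition~\ref{prop:ceiling} applies. Likewise, in the setting of
Proposition~\ref{prop:ident}(b), the leading $\dim\cF$ left singular vectors
of $\hat{\bm\Theta}$ estimate $\cF$ at rate $n^{-1/2}$, provided that the
smallest nonzero singular value of $\bm\Theta(C)$ stays away from zero.

\section{Discussion and outlook}\label{sec:discussion}

Below the root, a large coskewness is not by itself evidence of several
regimes. One Gaussian regime can produce as much as $s(\alpha)\rho(C)$, and
no more. This is enough to outweigh well separated regimes of comparable
size. Because the tree knows where it has cut, the effect can also be
subtracted exactly.

The results concern exact maximizers of the population criterion and, in
Proposition~\ref{prop:sample}, large samples in fixed dimension. No
simulations are reported, and the efficiency of \eqref{eq:theta} in small
nodes has not been assessed. Sections~\ref{sec:steer}
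and~\ref{sec:correct} take the covariance and the slopes to be common to all
regimes, as do the identification results of \citet{Serneels2026}. For
log-concave predictors that are not Gaussian, the proof of
Proposition~\ref{prop:ceiling} and the bound of \citet{Bubeck2015} still
give $\kappa(C)\le2\rho(C)$.

Two questions remain open here. One is an exact correction for regimes with
their own covariances and slopes. The other is the ceiling for cokurtosis,
which the present argument does not give, because convex transforms do not
order fourth moments.

\appendix
\section{Proofs}\label{app:proofs}

Four classical facts are used.
\begin{enumerate}
\item[(E)] For nonempty convex sets $A,A'$, a standard Gaussian measure $P$
and $0<\vartheta<1$,
$\Phi^{-1}P(\vartheta A+(1-\vartheta)A')\ge
\vartheta\,\Phi^{-1}P(A)+(1-\vartheta)\,\Phi^{-1}P(A')$
\citep{Ehrhard1983}.
\item[(B)] A symmetric trilinear form on a Euclidean space has the same
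maximum over triples of unit vectors as over triples of equal unit vectors
\citep{Banach1938}.
\item[(V)] Conditioning a Gaussian vector on a convex set does not increase
the variance of a linear score \citep{Brascamp1976}.
\item[(S)] If $\bx\sim N(\bmu,\bS)$ and $f$ is locally Lipschitz with
polynomially bounded gradient, then
$\E[\nabla f]=\bS^{-1}\E[(\bx-\bmu)f]$ (Stein's identity).
\end{enumerate}

\paragraph{Proof of Lemma~\ref{lem:iso}.}
After an affine change of variables, $\bx$ is standard Gaussian and the
score is $x_1$. The boundary of $C$ is a null set, so $C$ may be taken open.
Its projection on the first axis is an open interval $I$, on which $x_1$ has
a positive conditional density.

\emph{Step 1: a convex transform.} For $r\in I$, put $A_r=C\cap\{x_1>r\}$
and $\psi(r)=-\Phi^{-1}P(A_r)$. Convexity of $C$ gives
\[
\vartheta A_r+(1-\vartheta)A_{r'}\subset A_{\vartheta r+(1-\vartheta)r'},
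\]
so $\psi$ is convex by (E). It increases strictly from
$\tau=\Phi^{-1}(1-\alpha)$ to $\infty$, and
$P_C\{\psi(x_1)>\psi(r)\}=\Phi(-\psi(r))/\alpha$. Hence, given $C$, the
variable $\psi(x_1)$ has the law of $Z_\alpha$.

\emph{Step 2: comparison.} This is van Zwet's ordering, proved here in the
strict form needed. Let $U$ and $V$ be $x_1$ and $\psi(x_1)$, standardized
given $C$. Then $V=G(U)$ with $G$ convex and strictly increasing. Suppose
that $\psi$ is not affine. The convex function $D(r)=G(r)-r$ is then not
identically zero. With the increasing function $S(r)=G(r)+r$,
\[
\E_C[D(U)]=0,\qquad \E_C[D(U)S(U)]=\E_C[V^2-U^2]=0 .
\]
By the first identity, $\{D<0\}$ is a nonempty proper subinterval
$(r_1,r_2)$ of the range of $U$. Both endpoints are interior to that range.
Indeed, if only $r_i$ were, then $D(U)\{S(U)-S(r_i)\}$ would have a constant
sign and mean zero without vanishing. Thus $G$ fixes $r_1$ and $r_2$.

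Let $H$ be a cubic with $H'(r)=3(r-r_1)(r-r_2)$. Since $G$ increases, $U$
and $V$ lie on the same side of each $r_i$. Between $r_1$ and $r_2$, $V<U$
and $H$ decreases. Outside, $V\ge U$ and $H$ increases. So $H(V)\ge H(U)$,
strictly with positive probability. The first two moments of $U$ and $V$
agree, whence $\E_C[U^3]<\E_C[V^3]=s(\alpha)$. If $\psi$ is affine, then
$U=V$ and equality holds.

\emph{Step 3: equality.} Let $\psi(r)=ar+b$ with $a>0$, so that
$I=(r_0,\infty)$. If $p=1$, then $C=I$ is a half-line. Otherwise, let $g(r)$
be the Gaussian measure in $\R^{p-1}$ of the section of $C$ at $x_1=r$. This
function is positive and log-concave on $I$, hence continuous.
Differentiating $\int_r^\infty g\varphi=\Phi(-ar-b)$ gives
$g(r)=a\,\varphi(ar+b)/\varphi(r)$. If $(a,b)=(1,0)$, then $g=1$ on $I$ and
$C=\{x_1>r_0\}$.

In any other case, $g\le1$ forces either $a>1$, or $a=1$ and $b>0$, and then
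$g(r)\to0$ as $r\to\infty$. By (E) applied to the sections,
$\chi=-\Phi^{-1}\circ g$ is convex for large $r$, and it tends to infinity.
The relation $\Phi(-\chi)\sim\varphi(\chi)/\chi$ yields
\[
\chi(r)^2+2\log\chi(r)=(a^2-1)r^2+2abr+O(1).
\]
If $a=1$, then $\chi(r)=O(\sqrt r)$, which is impossible for a convex
function that tends to infinity. If $a>1$, the right side is
$\ell(r)^2+O(1)$ for an increasing affine function $\ell$, and
\[
\chi-\ell=\frac{-2\log\chi+O(1)}{\chi+\ell}
\]
is eventually negative and tends to zero. This is also impossible, because
a convex function with limit zero at infinity is nonnegative. So only the
half-space gives equality, and it does so by the definition of $s$.

\emph{Step 4: the function $s$.} Given $\alpha'<\alpha$, choose $c$ such
that the quadrant $\{x_1>\tau,\ x_2>c\}$ has mass $\alpha'$. On it $x_1$ has
skewness $s(\alpha)$, so $s(\alpha)<s(\alpha')$ by Steps 2 and 3. As
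$\alpha\to1$, the moments of $Z_\alpha$ tend to the Gaussian ones. As
$\alpha\to0$, the variable $\tau(Z_\alpha-\tau)$ has density proportional to
$\exp\{-r-r^2/(2\tau^2)\}$ on $r>0$. By dominated convergence its moments
tend to those of the exponential law, whose skewness is $2$.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:ceiling}.}
Equip the centred linear scores of $\bx$ with the inner product $\Cov_C$.
Lemma~\ref{lem:iso} and (B), applied to the form $\E_C[t\,t't'']$, give
\begin{equation}\label{eq:tri}
\E_C[t^2t']\le s(\alpha)\,\Var_C(t)\,\Var_C(t')^{1/2}.
\end{equation}
The largest skewness of a score is attained, by compactness. So unless $C$
is a half-space, \eqref{eq:tri} holds with a strictly smaller constant.

Let $t$ and $u$ have unit variance in $C$, and put $t'=\E[u\mid\bx]$. On $C$
this is a centred linear score, namely the least squares projection of $u$
on $\bx$. Hence $\Var_C(t')\le\rho(C)^2$. Since $\E_C[t^2u]=\E_C[t^2t']$,
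\eqref{eq:ceiling} follows, and it is strict if $\rho(C)>0$ and $C$ is not a
half-space.

Let $C$ be a half-space with standardized cut score $t_0$. Given $C$, every
centred score of $\bx$ is a multiple of $t_0$ plus a Gaussian part, and
these parts are jointly independent of $t_0$. Therefore
\[
\E_C[t^2u]=s(\alpha)\,\Cov_C(t,t_0)^2\,\Cov_C(u,t_0),
\]
whose maximum is $s(\alpha)R$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:conf}.}
Let $\cN=(\bS\cV)^\perp$, so that $\R^p=\cV\oplus\cN$. Because
$\cF\subset\cV$, vectors in $\cN$ are orthogonal to all $\bmu_k-\bmu_1$.
The scores with weights in $\cN$ are thus Gaussian, and jointly independent
of $L$, $\bep$ and the scores with weights in $\cV$. This remains true given
$C$, because $\cW\subset\cV$.

Third central moments add over independent summands and vanish for Gaussian
ones. Hence $\E_C[t^2u]$ does not change when an element of $\cN$ is added
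to $\bw$. If $\gamma<1$, then $\by$ is a function of $L$, $\bep$ and the
$\cV$-scores, so $\E_C[tu]$ does not change either.

The criterion is odd in $\bv$ and not identically zero, so its maximum is
positive. Changing the sign of $\bw$ reverses only its first term, and
changing the signs of both weights reverses only the second. Both terms are
therefore nonnegative at a solution $(\bw,\bv)$. Let $\bw_0$ be the
projection of $\bw$ along $\cN$ onto the $\bQ_x$-orthogonal complement of
$\cN$. It gives the same value of the criterion, so it is nonzero. If
$\bw_0\ne\bw$, then $\bw_0^\top\bQ_x\bw_0<1$, and rescaling $\bw_0$ would
increase the criterion. So $\bw$ lies in that complement, which is
$\bQ_x^{-1}\bS\cV$. For $\bQ_x=\Cov_C(\bx)$ the complement equals $\cV$, by
the independence above. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:depth}.}
Here $\bde$ is supported on the first coordinate, $\bS$ is tridiagonal and
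$\bQ_x$ is diagonal. Since $\bS\cV=\spn\{\bde\}+\bS\cW$,
Proposition~\ref{prop:conf} shows by induction that the $j$th cut on any
path involves only $x_1,\dots,x_j$. The leaf of a row is thus a function of
$\xi_1,\dots,\xi_d$. The two laws of this vector are Gaussian with identity
covariance, and their means are $\Delta\sqrt{d/p}$ apart. Their total
variation distance is
$2\Phi(\tfrac12\Delta\sqrt{d/p})-1\le\varphi(0)\,\Delta\sqrt{d/p}$, and
$\varphi(0)<0.4$. Fisher's score is proportional to $\sum_j\xi_j$, and
cutting it midway between the regime means gives $2\Phi(\Delta/2)-1$.
\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:mask}.}
The subspaces $\cF$, $\cW$ and $\cN=(\bS\cF+\bS\cW)^\perp$ are mutually
$\bS$-orthogonal. Three groups of variables are therefore independent: the
$\cF$-score together with $(L,\bep)$, the $\cW$-scores, and the
$\cN$-scores. The last two groups are Gaussian, and conditioning on $C$
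alters only the second. Split $t=t_1+t_2+t_3$ and $u=u_1+u_2+u_3$ into
centred parts accordingly. Then
\[
\E_C[t^2u]=\E[t_1^2u_1]+\E_C[t_2^2u_2].
\]
Let $\kappa_\cF$ and $\kappa_\cW$ be the standardized maxima in $C$ with
$\bw$ restricted to $\cF$ and to $\cW$. For $t$ and $u$ of unit variance, the
display is at most $\kappa_\cF\Var_C(t_1)+\kappa_\cW\Var_C(t_2)$. If the two
maxima differ, every solution thus lies in the subspace with the larger one.

(a) Apply \eqref{eq:tri} to the Gaussian vector of $\cW$-scores. As
$\Var_C(u_2)\le\Var_C(u)$, this gives $\kappa_\cW\le s(\alpha)$. For
$\bw\in\cF$, the coskewness and the variance of $t$ are the same as at the
root, while $\Var_C(u)\le\Var(u)$ by (V) applied to $u_2$. Hence
$\kappa_\cF\ge\kappa_0>\kappa_\cW$.

(b) Let $\ell$ be the standardized label, so that $|\E\ell^3|=\lambda(\pi)$.
The pair $(t_1,u_1)$ is $(a\ell,b\ell)$ plus an independent centred Gaussian
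pair, with $|a|,|b|\le1$ when $t$ and $u$ have unit variance. Thus
$\E[t_1^2u_1]=a^2b\,\E\ell^3$ and $\kappa_\cF\le\lambda(\pi)$. For the
standardized cut score $t_0$, $\E_C[t_0^2u]=s(\alpha)\Cov_C(t_0,u)$, so
$\kappa_\cW=s(\alpha)R>\kappa_\cF$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:ident}.}
(a) Fix $L$ and $\bep$. By \eqref{eq:model}, $u$ is then affine in $\bx$,
with a gradient $\bm g$ that depends on neither. The residual $e$ is a
polynomial in $\bx$ with gradient $2u\bm g-\bb$. Apply (S) to $he$ given
$(L,\bep)$ and average:
\[
\E[e\,\nabla h]+2\,\E[hu]\,\bm g-\E[h]\,\bb
=\bS^{-1}\bigl(\E[he\,\bx]-\E[he\,\bmu_L]\bigr).
\]
Here $\E[hu]=0$ by centring, and $\E[he\,\bx]=\bm0$ by the normal equations.
Dividing by $-\E[h]$ gives the formula. As $\E_h[e]=0$, one may replace
$\bmu_L$ in it by $\bmu_L-\bmu_1$, so $\bth(u)\in\cF$.

(b) Let $\bm a$ be orthogonal to every $\bth(u)$, and put
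$f_k=\bm a^\top\bS^{-1}\bmu_k$. It suffices to show that the $f_k$ are
equal, for then $\bm a\perp\cF$. Let $r$ be the residual of the weighted
regression of $f_L$ on $\bx$, with intercept. By (a), for every $u$,
\begin{equation}\label{eq:orth}
0=\E_h[e f_L]=\E_h[e\,r]=\E_h[u^2r].
\end{equation}
Consider the scores $u=c_0+\bv^\top(\by-\bB^\top\bx)+\bw^\top\bx$ with
$\bw\perp\bS\cW$. They have the form $u=c_L+\zeta$, where
\[
c_k=c_0+\bv^\top\bnu_k+\bw^\top\bmu_k,\qquad
\zeta=\bv^\top\bep+\bw^\top(\bx-\bmu_L).
\]
By \eqref{eq:indep}, no nonzero vector is orthogonal to all such
$(c_1,\dots,c_K)$, so every vector of $\R^K$ occurs. The variable $\zeta$ is
centred and independent of
$T=(L,\bw_1^\top\bx,\dots,\bw_d^\top\bx)$, and $h$ is a function of $T$.
Hence $u$ is centred under $\E_h$ exactly when $\sum_k\omega_kc_k=0$.

Given $T$, the pair $(\zeta,r)$ is Gaussian with a covariance matrix that
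does not depend on $T$. Therefore
\[
\E[u^2r\mid T]=(c_L^2+\Var\zeta)\,\E[r\mid T]+2c_L\Cov(\zeta,r\mid T).
\]
Write $r_k=\E_h[r\mid L=k]$. Since $\E_h[r]=\E_h[c_L]=0$, \eqref{eq:orth}
becomes
\[
\sum_k\omega_kc_k^2r_k=0\quad\text{whenever}\quad\sum_k\omega_kc_k=0 .
\]
All $\omega_k$ are positive. Taking $c_j=1/\omega_j$, $c_k=-1/\omega_k$ and
the other entries zero gives $r_j/\omega_j+r_k/\omega_k=0$ for all $j\ne k$.
For $K\ge3$ this forces every $r_k$ to vanish. For $K=2$ it does so together
with $\omega_1r_1+\omega_2r_2=0$, because $\omega_1\ne\omega_2$.

Consequently $\E_h[r^2]=\E_h[rf_L]=\sum_k\omega_kr_kf_k=0$. So $f_L$ equals
one affine function of $\bx$ almost surely on $C$. Every regime has a
positive density on $C$, so this function equals each of the constants
$f_k$, and these coincide. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:bal}.}
The weight $h$ is a nonconstant function of $\bw^\top\bx$, nondecreasing in
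one child and nonincreasing in the other. Thus $\E[h\mid L=k]$ is strictly
increasing in $\bw^\top\bmu_k$ for one child and strictly decreasing for the
other. Since $\bw^\top\bde\ne0$, the two values of $\omega_1$ lie strictly on
opposite sides of $\pi$. At least one differs from $\frac12$, and both do if
$\pi=\frac12$. Proposition~\ref{prop:ident}(b) applies. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sample}.}
Each estimate is a function of finitely many sample means. Each mean is that
of a monomial in $\bm z$ of degree at most three, multiplied by $1_C$, by
$h$ or by a coordinate of $\nabla h$. Breaking ties by the index, one has
$\nabla h=\sum_j\bw_j1_{C_j}$, where each $C_j$ is defined by at most $d+1$
linear inequalities.

Indicators of such polyhedra, and the functions $h$, form VC-subgraph
classes. So do their products with a fixed monomial
\citep[Lemmas~2.6.15, 2.6.17 and~2.6.18]{vanderVaart1996}. The envelope
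$1+\|\bm z\|^3$ is square integrable, so all these means have errors
$O_P(n^{-1/2})$ uniformly
\citep[Theorems~2.6.7 and~2.14.1]{vanderVaart1996}.

It remains to bound the denominators. Let $M(\epsilon)$ be the supremum of
$P(|\bm a^\top\bm z-c|\le\epsilon)$ over unit vectors $\bm a$ and real $c$.
Tightness and absolute continuity give $M(\epsilon)\to0$ as $\epsilon\to0$.
For $\epsilon<1$,
\[
\E[h]\ge\epsilon\,\{\alpha_0-dM(\epsilon)\},\qquad
\Var_h(\bm a^\top\bm z)\ge\epsilon^2\,\{1-M(\epsilon)/\E[h]\},
\]
and the second bound also holds with $1_C$ in place of $h$. A small
$\epsilon$ in the first bound, followed by a smaller one in the second,
shows that all masses and covariance eigenvalues are uniformly bounded
below.

The population means thus lie in a compact set, on a neighbourhood of which
$\bm\Theta$ is Lipschitz. The standardized criteria are Lipschitz there too,
uniformly over unit weight vectors, and hence so are their maxima $\rho$ and
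$\kappa$. \hfill$\square$

\end{document}
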